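# Sharp and Adaptive Recovery of Multiple Gaussian Graphs with Unknown Shared Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gene networks in different tissues share some edges but not others, and the tissues often come from the same subjects. We determine when the graphs of $K$ sparse Gaussian graphical models on $p$ variables can be recovered if the pattern of sharing is unknown. Our procedure sorts the pairs of variables into cells by their estimated partial correlations, and a small held-out sample decides each cell by majority vote. For $K=p^{o(1)}$ independent groups and any family of $p^{o(1)}$ sharing patterns, it recovers all the graphs down to an explicit boundary, below which every method fails. For $K=o(\log p)$ it also adapts to the edge strengths and to the correlation between groups. It then matches an oracle that knows this correlation and the empirical distribution of the edge vectors. The match holds for the exact recovery boundary, the exponent of the number of errors, and the proportion of edges lost. This fuller adaptation is impossible once $K$ is of order $\log p$. With dependent groups, joint recovery can reduce the sample size by an arbitrarily large factor even when the graphs have no edge in common.

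KEYWORDS: Adaptation; Compound decision; Dependent groups; Graph recovery; Precision matrices; Sharp threshold

## 1. INTRODUCTION

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. When the same genes are measured in $K$ tissues or disease states, each edge is present in some subset of the groups, which we call its *pattern*. Joint estimation methods, such as those of Guo, Levina, Michailidis et al. (2011) and Danaher, Wang and Witten (2014), rest on the belief that some patterns are much more frequent than others.

Cai, Li, Liu and Xie (2016) gave a sufficient condition for exact graph recovery by joint estimation. Their theory allows $K=o(\log p)$ groups that may depend on one another. Their recovery theorem, however, assumes that the $K$ graphs are identical. They left the case of different graphs untreated, because the answer must then depend on how the edges are shared.

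Later work covers several special structures. For independent groups, Ren, Kang, Fan et al. (2019) obtained rate-optimal tests of whether an edge is absent from all groups, and used them to recover the common graph. Bhowal, Paul, Basak et al. (2026) studied a shared support with heterogeneous strengths. Ma and Michailidis (2016) used prior knowledge of the sharing, and Saegusa and Shojaie (2016) used a network of similarities between groups. Xie, Liu and Valdar (2016) modeled dependence between tissues by a common latent layer. To our knowledge, the limit of joint recovery under general sharing has not been determined, nor whether it can be reached when the sharing is unknown.

This paper answers both questions. Suppose that there are $n$ observations in each of $K$ independent groups. Let pattern $U$ occur on $N_U$ pairs of variables, and let the nonzero partial correlations have magnitude at least $r$. Up to a term $o(\sqrt{\log p})$, all $K$ graphs can be recovered if and only if

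$$r\sqrt{n\,|U\triangle U'|}>\sqrt{2\log N_U}+\sqrt{2\log N_{U'}} \tag{1}$$

for every two distinct patterns that occur, including the empty one. A polynomial-time procedure reaches this boundary without knowing the patterns or their frequencies. We then allow unknown signs and strengths and dependent groups, and determine the number of errors when exact recovery is impossible.

For $K=1$, (1) has the form known from the normal means problem (Genovese, Jin, Wasserman et al. (2012); Butucea, Ndaoud, Stepanova et al. (2018)). Butucea, Mammen, Ndaoud et al. (2023) treated group sparsity in that problem. Comparison with an oracle that knows an empirical distribution goes back to Robbins (1951). Heller and Yekutieli (2014) and Urbut, Wang, Carbonetto et al. (2019) estimate pattern frequencies by empirical Bayes methods. Our vote is a classification analogue of the regression on held-out replicates of Ignatiadis, Saha, Sun et al. (2023). Our lower bounds exchange the labels of two items, as in Abbe, Bandeira and Hall (2016).

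Section 2 describes the procedure and Section 3 states the results. Examples are worked out in Section 4, and limitations are discussed in Section 5. The Appendix contains the proofs.

## 2. METHODOLOGY

For a vector $x$, let $|x|$, $|x|_1$ and $|x|_\infty$ be its Euclidean, $\ell_1$ and maximum norms, and let $x_A$ be its restriction to the coordinates in $A$. For a positive definite $V$, put $|x|_V=(x'V^{-1}x)^{1/2}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. Throughout,

$$\ell=\log p,\qquad \rho=(2\ell/n)^{1/2}.$$

We observe $n$ independent copies of a centered Gaussian vector $(X^{(1)},\dots,X^{(K)})$, where $X^{(k)}\in\mathbb R^p$ has precision matrix $\Omega^{(k)}=(\omega^{(k)}_{ij})$. For a pair $e=\{i,j\}$, define the *edge vector* $x_e\in\mathbb R^K$ of rescaled partial correlations by

$$x_e^{(k)}=-\rho^{-1}\,\omega_{ij}^{(k)}\big/\big(\omega_{ii}^{(k)}\omega_{jj}^{(k)}\big)^{1/2}.$$

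For a nonempty set $A$ of groups, the target is $\mathcal S_A=\{e:x_{e,A}\ne0\}$. The choice $A=\{k\}$ gives the $k$-th graph, and $A=\{1,\dots,K\}$ gives the union graph. The loss is $\mathrm{err}(\hat{\mathcal S})=|\hat{\mathcal S}\triangle\mathcal S_A|$.

### 2.1 The Joint Recovery Method

Given $m$ subjects, we estimate the edge vectors one group at a time. Let $\hat\Sigma$ be the sample second moment matrix of the group. As in Cai, Liu and Luo (2011), the $j$-th column of $\hat\Omega$ minimizes $|b|_1$ subject to

$$|\hat\Sigma b-I_{\cdot j}|_\infty\le\lambda:=C_0(\ell/m)^{1/2}.$$

As in Janková and van de Geer (2017), put $\check\Omega=\hat\Omega+\hat\Omega'-\hat\Omega'\hat\Sigma\hat\Omega$. Substitute $\check\Omega$ in the definition of $x_e^{(k)}$, and use zero if the result is undefined.

The procedure depends on a small number $\epsilon$ whose reciprocal is an integer.

1. Hold out $\lceil\epsilon n\rceil$ subjects. Compute estimates $\hat x_e$ from the remaining main sample and $\tilde x_e$ from the held-out sample.
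2. Partition the pairs into cells, using the main sample only.
3. Let the pair $e$ vote "edge" if $|\tilde x_{e,A}|>\epsilon$.
4. Let $\hat{\mathcal S}_A$ be the union of the cells in which more than half of the pairs vote "edge".

The votes alone would give very many false edges. However, they are independent of the cells, so only a small fraction of them are wrong in each cell.

### 2.2 Choice of Cells and Computation

We use two partitions.

*Pattern cells* use a known lower bound $\theta$ on the nonzero values $|x_e^{(k)}|$. Round $\min(|\hat x_e^{(k)}|,\theta)$ to the nearest multiple of $\epsilon\theta$, and call the result $q_e^{(k)}$. Pairs with the same vector $q_e$ form a cell.

*Cubic cells* do not use $\theta$. Cut the ball $\{|y|\le\epsilon^{-2}\}$ by a grid of cubes of side $\epsilon/\sqrt K$. Cut its complement into two parts, according to whether $|y_A|>\epsilon|y|$. Pairs whose estimates $\hat x_e$ fall in the same part form a cell. A comparison of volumes shows that, for small $\epsilon$, there are at most $(5\epsilon^{-3})^K+2$ cells.

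In both cases the computation consists of $2Kp$ linear programs, matrix multiplications, and a sort of the pairs.

## 3. THEORETICAL PROPERTIES

### 3.1 An Oracle Inequality

Let $Y_i^{(k)}=(\Omega^{(k)}X^{(k)})_i/(\omega_{ii}^{(k)})^{1/2}$. For $e=\{i,j\}$, let $V_e$ be the covariance matrix of $(Y_i^{(k)}Y_j^{(k)})_{k\le K}$.

Limits are taken as $p\to\infty$, with constants $M\ge2$ and $C_0\ge5M$ fixed. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $C_0$, and on $\theta$ in Theorem 2. All bounds are asserted for sufficiently large $p$. We use the following conditions.

**(C1).** The eigenvalues of every $\Omega^{(k)}$ lie in $[1/M,M]$, and the union graph has maximum degree at most $s$, where $s\ge1$.

**(C2).** $V_e\preceq MI$ for every pair $e$.

**(C3).** $\epsilon\to0$, $K\le p$, $s=o(p)$, $\log(1/\epsilon)=o(\epsilon^3\ell)$, and $Ks^2\ell=o(\epsilon^6n)$.

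Condition (C2) is the counterpart of the dependence condition in Cai, Li, Liu and Xie (2016). It imposes neither sparsity nor a Kronecker form on the covariances between groups. For independent groups, $V_e$ is diagonal with entries $1+(\rho x_e^{(k)})^2\le2$. The requirements on $\epsilon$ in (C3) hold for every sufficiently slow sequence $\epsilon\to0$ whenever $Ks^2\log p=o(n)$.

Let $\mathrm{err}^*$ be the smallest loss of any union of cells, chosen with knowledge of the true graph.

**Theorem 1.** *Suppose that (C1)–(C3) hold and that $|x_{e,A}|\ge2\epsilon$ for all $e\in\mathcal S_A$. Take any partition computed from the main sample, and any $J$. Outside an event of probability at most*

$$p^{-1}+J\,5^{|A|}\,\epsilon^{-1}p^{-\epsilon^3/(64M)},$$

*either there are more than $J$ nonempty cells, or*

$$\mathrm{err}(\hat{\mathcal S}_A)\le\frac{1+2\epsilon}{1-2\epsilon}\,\mathrm{err}^*. \tag{2}$$

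Remark 1: There is no additive term in (2). The procedure is exact whenever some union of cells is exact, even if many cells contain a single pair. No independence between pairs is needed.

### 3.2 Graphical Structure Recovery under Unknown Sharing

Let $\mathcal P$ be a family of subsets of $\{1,\dots,K\}$, with positive counts $N_U$, $U\in\mathcal P$, that sum to $\binom p2$. Fix $\theta>0$. Let $\mathcal U_\theta$ be the class of models with independent groups that satisfy (C1), in which $N_U$ pairs have pattern $U$ and every nonzero $x_e^{(k)}$ has magnitude at least $\theta$. Signs and magnitudes are otherwise arbitrary. Put $a_U=\log_pN_U$ and

$$\Gamma=\min_{U\ne U'\in\mathcal P}\Big\{\theta\,|U\triangle U'|^{1/2}-\sqrt{a_U}-\sqrt{a_{U'}}\Big\}.$$

**Theorem 2.** *Suppose that (C3) holds and $\log(K|\mathcal P|/\epsilon)=o(\epsilon^6\ell)$.*

*(i) If $\Gamma\ge C\epsilon$, the procedure with pattern cells recovers all $K$ graphs with probability tending to 1, uniformly over $\mathcal U_\theta$.*

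*(ii) Suppose that $\Gamma\le-C\epsilon$ and that at most $ps/8$ pairs have a nonempty pattern. Then for every estimator, even one that knows $\mathcal P$ and the counts, the infimum over $\mathcal U_\theta$ of the probability of recovering all $K$ graphs tends to 0.*

This is the boundary (1). For slowly vanishing $\epsilon$, the additional condition only asks that $K$ and $|\mathcal P|$ be $p^{o(1)}$. When $K=o(\log p)$, all $2^K$ patterns may occur.

### 3.3 Unknown Strengths and Dependent Groups

We now compare the procedure with a much better informed oracle. Fix the target $A$ and assume a vanishing margin.

**(C4).** Every edge vector $x$ satisfies $x_A=0$ or $|x_A|\ge2\epsilon\max(1,|x|)$.

Call a pair *weak* if $|x_e|\le\epsilon^{-2}$. A *list* $\mathcal L$ is a multiset of $\binom p2$ vectors of length at most $\epsilon^{-2}$ that satisfy (C4). The list of a model consists of the edge vectors of its weak pairs, padded with zeros. It records patterns, signs and strengths, but not which pair carries which vector.

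Let $V$ be symmetric with eigenvalues in $[1/M,M]$. Define $\mathcal U(\mathcal L,V)$ as the class of models that satisfy (C1), (C2) and (C4), have list $\mathcal L$, and obey $V_e\preceq(1+\epsilon)V$ for all weak pairs. The class allows any further strong edges that are compatible with these conditions.

The choice $V=MI$ covers every dependence allowed by (C2), and $V=I$ covers independent groups. If the groups have a correlation matrix $R$ that is common to all genes, the relevant matrix is $V=R\circ R$.

Let $\mathcal L_1$ consist of the entries with $x_A\ne0$, let $\mathcal L_0$ consist of the others, and put $N=|\mathcal L_1|$. For $x\in\mathcal L$, let $p^{a(x)}$ be the number of entries within distance $\epsilon^2$ of $x$. Define

$$f_i(y)=\max_{x\in\mathcal L_i}\big\{a(x)-|y-x|_V^2\big\},\qquad i=0,1,$$

and

$$\begin{aligned}
\Delta&=\min_{x_1\in\mathcal L_1,\;x_0\in\mathcal L_0}\Big\{|x_1-x_0|_V-\sqrt{a(x_1)}-\sqrt{a(x_0)}\Big\},\\
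\beta&=\max_{y\in\mathbb R^K}\min\{f_0(y),f_1(y)\},\\
W(t)&=\#\{x\in\mathcal L_1:\ f_0(x)>\log_pN+t\}.
\end{aligned}$$

When $N=0$, set $\Delta=\infty$, $\beta=-\infty$ and $W=0$.

Informally, the estimates of the entries near $x$ fill an ellipsoid of $V$-radius $\sqrt{a(x)}$. Then $\Delta$ is the gap between the ellipsoids of edges and those of non-edges. The number of pairs in their overlap is about $p^\beta$, and $W$ counts the edges that are outnumbered by non-edges.

**Theorem 3.** *Suppose that (C3) holds and $K\log(1/\epsilon)=o(\epsilon^3\ell)$. For every $\mathcal L$, every $V$ and every model in $\mathcal U(\mathcal L,V)$, the procedure with cubic cells satisfies*

$$\mathrm{err}(\hat{\mathcal S}_A)\le\min\big\{p^{\beta+C\epsilon},\ W(-C\epsilon)+C\epsilon N\big\}$$

*with probability at least $1-p^{-c\epsilon^3}$.*

The procedure uses neither $\mathcal L$ nor $V$. The next theorem shows that knowing both would not help.

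**Theorem 4.** *Suppose that (C3) holds. Let $R$ be a correlation matrix with eigenvalues in $[2/M,M/2]$, let $V=R\circ R$, and let $\mathcal L$ be any list with at most $ps/8$ nonzero entries. The following hold for every estimator $\hat{\mathcal S}$, which may depend on $\mathcal L$ and $R$.*

*(i) If $\Delta\le-C\epsilon$, then*
$$\sup_{\mathcal U(\mathcal L,V)}P\big\{\mathrm{err}(\hat{\mathcal S})\ge\max(1,p^{\beta-C\epsilon})\big\}\to1.$$

*(ii) For any value of $\Delta$,*
$$\sup_{\mathcal U(\mathcal L,V)}P\big\{\mathrm{err}(\hat{\mathcal S})\ge W(C\epsilon)-\epsilon N\big\}\to1.$$

**Corollary 1.** *Under the conditions of Theorems 3 and 4, the following hold over $\mathcal U(\mathcal L,R\circ R)$. In each case the procedure with cubic cells attains the stated performance.*

*(a) Exact recovery is possible if $\liminf\Delta>0$ and impossible if $\limsup\Delta<0$.*

*(b) If $\liminf\beta>0$, the minimax number of errors is $p^{\beta+o(1)}$ in probability.*

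*(c) If $W(t_p)/N\to w$ for every sequence $t_p\to0$, the minimax number of errors is $\{w+o(1)\}N$ in probability.*

Remark 2: Since $Kp^{-c\epsilon^3}\to0$, Theorem 3 applies to all $K$ individual graphs at once when (C4) holds for each of them. Part (a) then holds with the minimum in $\Delta$ taken over entries with different supports.

Remark 3: Take $A=\{1,\dots,K\}$ and $V=MI$. Then the union graph is recovered once every edge has $|x_e|\ge3\sqrt M$. For identical graphs, Cai, Li, Liu and Xie (2016) require $|x_e|$ to be of order $M_n\sqrt{\log K}$, where $M_n$ bounds the matrix $\ell_1$ norms. Their result does not assume our sparsity condition.

For slowly vanishing $\epsilon$, the condition on $K$ in Theorem 3 is $K=o(\log p)$. It cannot be weakened.

**Proposition 1.** *Suppose that (C3) holds and $K\ge c_0\log p$ for a constant $c_0>0$. There are $\delta=\delta(c_0)>0$ and a family of models with independent groups and a single common edge, all with $\Delta\ge\delta/8$ for the union graph and $V=I$, such that the following hold. An estimator that knows the list finds the edge with probability tending to 1. Every estimator that does not know the list fails on some model in the family with probability at least $\delta/2-o(1)$.*

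## 4. EXAMPLES

In these examples $K\ge2$ is fixed, $s$ is a large constant, and all nonzero $x_e^{(k)}$ equal $\theta$. The quantity $\theta^2$ is proportional to $n$. By the case $K=1$, separate recovery of a graph with $p$ edges has the boundary $\theta^2=\theta_0^2$, where $\theta_0^2=(1+\sqrt2)^2\approx5.83$.

*Unknown families of tissues.* Suppose that the groups split into two unknown halves. There are $p$ edges common to all groups and $p$ edges specific to each half. The boundary is $\theta^2=2\theta_0^2/K$, so joint recovery saves a factor $K/2$.

*A missing link.* Suppose that $p$ edges are common to all groups, except that one group lacks one of them. The boundary is
$$\theta^2=\max\{\theta_0^2/K,\ 2/(K-1),\ 1\}.$$
One missing link therefore limits the saving to the factor $\theta_0^2$, however large $K$ is.

*Group-specific edges.* Add $\kappa p$ specific edges in each group to $p$ common edges, as in the simulations of Cai, Li, Liu and Xie (2016). Exact recovery now gains nothing from joint estimation, but partial recovery does. For $1/K<\theta^2<1$, the minimax value of $\mathrm{err}/N$ for each graph tends to $\kappa/(1+\kappa)$. For separate estimation it tends to 1.

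*Two dependent tissues.* Let $K=2$ and $R_{12}=\varrho$, and let each graph have $p$ edges. The boundary is
$$\theta^2=\theta_0^2(1+\varrho^2)/2\quad\text{for identical graphs},\qquad \theta^2=\theta_0^2(1-\varrho^4)\quad\text{for disjoint graphs}.$$
Strong dependence removes the gain from shared edges. It creates an arbitrarily large gain when no edge is shared, because each tissue reveals the noise in the other.

## 5. DISCUSSION

The results have four limitations. First, they assume $Ks^2\log p=o(n)$ and equal group sizes, and we do not know whether the boundaries persist for denser graphs. Second, optimality is minimax within each class, so a particular arrangement of strong edges may be easier than the worst one. Third, the lower bound covers a correlation matrix $R$ common to all genes. If each gene has its own, Theorems 1 and 3 still apply, but we have not proved a matching lower bound. Finally, $\epsilon$ vanishes slowly, and we make no claim about performance in small samples.

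## APPENDIX: PROOFS OF THEOREMS

### A.1 Upper Bounds

A centered Gaussian quadratic form with variance $\sigma^2$ is sub-gamma with variance factor $\sigma^2$ and scale $\sqrt2\sigma$ (Boucheron, Lugosi and Massart (2013), Chapter 2). Hence the average $Z$ of $m$ independent copies satisfies

$$P\big\{Z>\sigma(2y/m)^{1/2}\big(1+\sqrt{y/m}\big)\big\}\le e^{-y},\qquad y>0. \tag{A1}$$

For a subsample of $m$ subjects, let $\zeta_{ij}^{(k)}$ be the average of $Y_i^{(k)}Y_j^{(k)}-EY_i^{(k)}Y_j^{(k)}$. Put $\xi_e=(\zeta^{(k)}_{ij}/\rho)_{k\le K}$.

**Lemma 1.** *Assume (C1)–(C3), and let $\hat x_e$ be computed from $m\ge\epsilon n$ subjects. With probability at least $1-1/p$, for all pairs $e$ and all sets $B$ of groups,*

$$|(\hat x_e-x_e-\xi_e)_B|\le\epsilon^2(1+|x_{e,B}|). \tag{A2}$$

*Moreover, for $0<b\le1/\epsilon$ and $u\in\mathbb R^K$,*

$$P\big\{u'\xi_e>(1+\epsilon)(b\,u'V_eu\cdot n/m)^{1/2}\big\}\le p^{-b}, \tag{A3}$$

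$$P\big\{|\xi_{e,B}|>4(Mbn/m)^{1/2}\big\}\le5^{|B|}p^{-b}. \tag{A4}$$

*Proof.* Inequality (A3) is (A1) with $y=b\ell$. Inequality (A4) follows by taking a $1/2$-net of the unit sphere in $\mathbb R^B$.

For (A2), drop the index $k$ and put $\Sigma=\Omega^{-1}$. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-cm}$,

$$(v'\hat\Sigma v)^{1/2}\ge\tfrac14(v'\Sigma v)^{1/2}-9\big(\max_j\Sigma_{jj}\cdot\ell/m\big)^{1/2}|v|_1\quad\text{for all }v.$$

Combine this with (A1) for $y=5\ell$. With probability at least $1-1/p$, in every group the displayed inequality holds, all entries of $\hat\Sigma\Omega-I$ have magnitude at most $\lambda$, and $|\zeta_{ij}|\le C\lambda$ for all $i,j$.

On this event the true columns are feasible. Each column $v$ of $D=\hat\Omega-\Omega$ therefore satisfies $|v|_1\le2\sqrt{s+1}\,|v|$ and $|\hat\Sigma v|_\infty\le2\lambda$. It follows that $c|v|^2\le v'\hat\Sigma v\le2\lambda|v|_1$, so $|v|_1\le Cs\lambda$. In the identity

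$$\check\Omega-\Omega=-(\Omega\hat\Sigma\Omega-\Omega)+D'(I-\hat\Sigma\Omega)+(I-\Omega\hat\Sigma)D-D'\hat\Sigma D,$$

the last three terms thus have entries $O(s\lambda^2)$. Hence
$$\check\omega_{ij}=\omega_{ij}-(\omega_{ii}\omega_{jj})^{1/2}\zeta_{ij}+O(s\lambda^2),$$
and in particular $\check\omega_{ii}=\omega_{ii}\{1+O(\lambda)\}$. Consequently

$$|\hat x_e^{(k)}-x_e^{(k)}-\xi_e^{(k)}|\le Cs\lambda^2/\rho+C\lambda|x_e^{(k)}|.$$

By (C3), both $\sqrt K s\lambda^2/\rho$ and $\lambda$ are $o(\epsilon^2)$. This gives (A2). □

Below, $\xi_e$ refers to the main sample, for which $n/m\le1+3\epsilon$. The corresponding vector for the held-out sample is $\tilde\xi_e$.

*Proof of Theorem 1.* Call $e$ bad if $|\tilde\xi_{e,A}|>\epsilon/2$. By (A4), this has probability at most $\eta=5^{|A|}p^{-\epsilon^3/(64M)}$. When (A2) holds for the held-out sample, every pair that is not bad votes correctly.

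Condition on the main sample, and suppose that there are at most $J$ nonempty cells. By Markov's inequality, with probability at least $1-J\eta/\epsilon$ the fraction of bad pairs is at most $\epsilon$ in every cell.

Consider a cell with $h$ pairs, of which $h_-$ have the less frequent true status. If the vote selects the more frequent status, the cell contributes $h_-$ errors. Otherwise $h_-+\epsilon h\ge h/2$, and it contributes
$$h-h_-\le h_-(1+2\epsilon)/(1-2\epsilon)$$
errors. The sum of $h_-$ over the cells is $\mathrm{err}^*$. □

*Proof of Theorem 2(i).* Work on the event that (A2) holds and $|\xi_e^{(k)}|\le C$ for all $e$ and $k$. By Lemma 1 its probability tends to 1. On this event, $q_e^{(k)}=\theta$ whenever $|x_e^{(k)}|>1/\epsilon$.

Put $z_e^{(k)}=|\xi_e^{(k)}|\,I(|x_e^{(k)}|\le1/\epsilon)$. For a pair with pattern $U$, (A2) gives

$$|q_e^{(k)}-\theta I(k\in U)|\le z_e^{(k)}+\epsilon\theta, \tag{A5}$$

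and the left side is zero if $z_e^{(k)}\le\epsilon\theta/4$.

Let $w_0=\epsilon^{-3}$. On the coordinates with $|x_e^{(k)}|\le1/\epsilon$, the diagonal matrix $V_e$ has entries at most $1+\epsilon$. Apply (A3) with $b=a_U+\epsilon^2$ to every signed sum of at most $w_0$ such coordinates. With probability at least $1-|\mathcal P|(2K+1)^{w_0}p^{-\epsilon^2}\to1$, we obtain

$$\sum_{k\in B}z_e^{(k)}\le|B|^{1/2}\big(\sqrt{a_U}+C\epsilon\big) \tag{A6}$$

for all $U$, all pairs $e$ with pattern $U$, and all $B$ with $|B|\le w_0$.

Since $\epsilon\sqrt{w_0}\to\infty$, (A6) shows that $q_e$ differs from $\theta1_U$ in fewer than $w_0$ coordinates. The number of nonempty cells is therefore at most
$$J=|\mathcal P|(2K/\epsilon)^{w_0}=p^{o(\epsilon^3)}.$$

Suppose that two pairs with patterns $U\ne U'$ share a cell. Choose $B\subseteq U\triangle U'$ of size $w=\min(|U\triangle U'|,w_0)$. Summing (A5) over $B$ for both pairs and using (A6) gives

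$$(1-2\epsilon)\,\theta\sqrt w\le\sqrt{a_U}+\sqrt{a_{U'}}+C\epsilon.$$

The right side is at most 3. Hence $w<w_0$, so $w=|U\triangle U'|$ and $\Gamma\le C'\epsilon$ for a constant $C'$. This is excluded when the constant in the theorem exceeds $C'$.

Thus $\mathrm{err}^*=0$ for every target $A=\{k\}$. Theorem 1 and a union bound over $k$ finish the proof. □

*Proof of Theorem 3.* By Theorem 1, it suffices to bound $\mathrm{err}^*$. Call a cell *mixed* if it contains both an edge and a non-edge of $\mathcal S_A$. Work on the event that (A2) holds and $\max_e|\xi_e|\le C$. By (A4) with $b=4$, its probability is at least $1-2/p$. On this event $|\hat x_e-x_e|\le C+\epsilon^2|x_e|$.

*Step 1: locating the mixed cells.* If $|\hat x_e|>\epsilon^{-2}$, then $|\hat x_e-x_e|\le C\epsilon^2|\hat x_e|$. By (C4), such a pair has $|\hat x_{e,A}|>\epsilon|\hat x_e|$ exactly when it is an edge. So the two outer cells are not mixed.

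In an inner cell, $|\hat x_e-x_e|\le C$. If the cell contains an edge $e$ and a non-edge $f$, then $|x_{e,A}|\le|x_e-x_f|\le C$, and (C4) gives $|x_e|\le C/\epsilon$. Hence all pairs in a mixed cell have edge vectors of length $O(1/\epsilon)$. They are weak and satisfy $|\hat x_e-x_e-\xi_e|\le C\epsilon$.

*Step 2: counting the pairs in a mixed cell.* Among the edge vectors of weak pairs, choose a maximal set of centers with mutual distances greater than $\epsilon^2$. Assign each weak pair to a center within distance $\epsilon^2$. A center $x$ receives at most $p^{a(x)}$ pairs, and by (C4) they all have the same status as $x$. There are at most $(3\epsilon^{-4})^K$ centers. The numbers of centers and of cells are therefore both at most $p^{\epsilon/2}$.

Fix a point $y_Q$ in each inner region $Q$. If a pair with center $x$ falls in a mixed cell $Q$, then $|\xi_e-(y_Q-x)|\le C\epsilon$ and $d:=|y_Q-x|_V\le C$. For $d>0$, put $u=V^{-1}(y_Q-x)/d$. Then $u'\xi_e\ge d-C\epsilon$, while $u'V_eu\le1+\epsilon$. By (A3), the event $|\xi_e-(y_Q-x)|\le C\epsilon$ has probability at most $p^{-d^2+C\epsilon}$. This bound is trivial when $d=O(\epsilon)$.

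Apply Markov's inequality to each combination of a center and a region. With probability at least $1-p^{-\epsilon}$, the numbers $n_1(Q)$ of edges and $n_0(Q)$ of non-edges in every mixed cell satisfy

$$n_i(Q)\le p^{f_i(y_Q)+C\epsilon},\qquad i=0,1. \tag{A7}$$

Summing $\min\{n_0(Q),n_1(Q)\}$ over the cells gives $\mathrm{err}^*\le p^{\beta+C\epsilon}$.

*Step 3: the second bound.* By (A4) and Markov's inequality, with probability at least $1-p^{-c\epsilon^2}$ at most $\epsilon N$ weak edges have $|\xi_e|>\epsilon$.

Suppose that a mixed cell $Q$ contains an edge with $|\xi_e|\le\epsilon$ and $f_0(x_e)\le\log_pN-C_1\epsilon$. Then $|y_Q-x_e|\le C\epsilon$. By (A7), $f_0(y_Q)\ge-C\epsilon$, so the entry that attains $f_0(y_Q)$ is at a bounded distance from $y_Q$. Hence $f_0(y_Q)\le f_0(x_e)+C\epsilon$. For large $C_1$, (A7) now gives $n_0(Q)\le Np^{-2\epsilon}$. All such cells together contain at most $\epsilon N$ non-edges.

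The remaining mixed cells contain at most $W(-C_1\epsilon)+\epsilon N$ edges. Therefore $\mathrm{err}^*\le W(-C_1\epsilon)+2\epsilon N$. □

### A.2 Lower Bounds

To cover Theorem 2(ii) as well, we allow slightly more general lists in this section. Every entry has length at most $\epsilon^{-2}\sqrt K$ and satisfies $x_A=0$ or $|x_A|\ge2\epsilon$. At most $ps/8$ entries are nonzero. By the Schur product theorem, $V=R\circ R$ has eigenvalues in $[2/M,M/2]$.

*Placements.* Regard the entries as distinguishable. A *placement* $\pi$ is a bijection from pairs to entries under which the nonzero entries form a graph of maximum degree at most $s$. Write $x_e$ for the entry at $e$.

A pair is *free* if its entry is zero and both endpoints have degree less than $s$. At most $p/4$ vertices have degree $s$, so there are at least $p^2/4$ free pairs. The same count shows that placements exist, since the nonzero entries can be inserted one at a time.

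*The model of a placement.* Let $P^{(k)}$ be the symmetric matrix with zero diagonal and off-diagonal entries $\rho x_e^{(k)}$. Order the $pK$ variables by gene, and put $\Xi_0=I_p\otimes R$. Define

$$H(x)=\rho R^{1/2}\operatorname{diag}(V^{-1}x)R^{1/2}.$$

Since $V=R\circ R$, we have $\|H(x)\|_F=\rho|x|_V$, and the diagonal of $R^{1/2}H(x)R^{1/2}$ is $\rho x$.

Let $G_\pi$ have the block $H(x_e)$ in positions $(i,j)$ and $(j,i)$ for each $e=\{i,j\}$, and zero diagonal blocks. Let $\Lambda_\pi$ equal $\sum_{h\ge2}(P^{(k)})^h$ within group $k$ and zero between groups. The model $P_\pi$ has covariance matrix

$$\Xi_\pi=\Xi_0^{1/2}(I+E_\pi)\Xi_0^{1/2},\qquad E_\pi=G_\pi+\Xi_0^{-1/2}\Lambda_\pi\Xi_0^{-1/2}.$$

The degree bound and (C3) give

$$\|P^{(k)}\|+\|E_\pi\|\le Cs\rho\,\epsilon^{-2}\sqrt K=o(\epsilon). \tag{A8}$$

So $\Xi_\pi$ is positive definite. Group $k$ has covariance matrix $\sum_{h\ge0}(P^{(k)})^h$, and hence $\Omega^{(k)}=I-P^{(k)}$. Thus (C1) holds and the edge vectors are exactly the $x_e$.

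By (A8), $\mathrm{Cov}(Y)\preceq\{1+o(\epsilon)\}\Xi_0$. The variance of a Gaussian quadratic form is increasing in the covariance matrix, so $V_e\preceq(1+\epsilon)V$. For the lists of Theorem 4, this shows that $P_\pi\in\mathcal U(\mathcal L,V)$. If $R=I$, the groups are independent.

**Lemma 2.** *Let $g_{ti}$, $t\le n$, $i\le p$, be independent $N(0,I_K)$ vectors. For a symmetric $H\ne0$, put*

$$T_{\{i,j\}}=\frac1{\sqrt n\,\|H\|_F}\sum_{t=1}^n g_{ti}'Hg_{tj}.$$

*Let $0\le b\le\alpha\le2$, and let $\mathcal C$ be a set of at least $p^\alpha/4$ pairs. With probability $1-o(\epsilon)$, at least $p^b/16$ pairs in $\mathcal C$ satisfy $T_e\ge\sqrt{2\ell}\,(\sqrt{\alpha-b}-2\epsilon)$.*

*Proof.* Split the genes into two sides so that the set $\mathcal C'\subseteq\mathcal C$ of pairs that cross the split has size at least $|\mathcal C|/2$. From $\mathcal C'$ form $\lceil|\mathcal C'|p^{b-\alpha}\rceil\ge p^b/8$ disjoint nonempty blocks, each of size at least $p^{\alpha-b}/8$.

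Condition on the genes of the first side, and put $w_i=(Hg_{ti})_{t\le n}/(\sqrt n\|H\|_F)$. By (A1), with probability at least $1-1/p$ we have $|w_i'w_{i'}-I(i=i')|\le C\rho$ for all $i,i'$. The variables $T_e$, $e\in\mathcal C'$, are then conditionally centered Gaussian. Their variances are $1+O(\rho)$ and their covariances are $O(\rho)$.

The expected maximum of $h$ independent standard normal variables is at least $\sqrt{2\log h}-C$. Both $\rho$ and $\ell^{-1/2}$ are $o(\epsilon)$. By the Sudakov–Fernique inequality, the conditional expectation of the maximum over a block is therefore at least $\sqrt{2\ell}\,(\sqrt{\alpha-b}-\epsilon)$.

By Gaussian concentration, this maximum falls short of the level in the lemma with probability at most $p^{-\epsilon^2/2}$. By Markov's inequality, more than half of the blocks fall short with probability at most $2p^{-\epsilon^2/2}=o(\epsilon)$. □

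Let $L_\pi$ be the density of the data under $P_\pi$. Let $\pi^{ef}$ be obtained from $\pi$ by exchanging the entries at $e$ and $f$.

**Lemma 3.** *There is a constant $C_*\ge1$ with the following property. Fix a placement $\pi$ and entries $x_1\in\mathcal L_1$ and $x_0\in\mathcal L_0$. Put $d=|x_1-x_0|_V$ and $\alpha_0=a(x_0)$. Let $\mathcal C_1$ be a set of $p^{\alpha_1}$ pairs whose entries are within $\epsilon^2$ of $x_1$. Suppose that $0\le b_i\le\alpha_i$ and*

$$\sqrt{\alpha_1-b_1}+\sqrt{\alpha_0-b_0}\ge d+C_*\epsilon. \tag{A9}$$

*Then, with $P_\pi$-probability $1-o(\epsilon)$, there are at least $p^{b_1}/16$ edges $e\in\mathcal C_1$ and at least $p^{b_0}/16$ non-edges $f$ such that every $\pi^{ef}$ is a placement with $L_{\pi^{ef}}\ge L_\pi$. The term $o(\epsilon)$ is uniform in all these choices.*

*Proof.* Let $\mathcal C_0$ consist of the pairs whose entries are within $\epsilon^2$ of $x_0$ and that are free or have a nonzero entry. Then $|\mathcal C_0|\ge p^{\alpha_0}/4$. By the margin condition, $\mathcal C_1$ consists of edges and $\mathcal C_0$ of non-edges. For $e\in\mathcal C_1$ and $f\in\mathcal C_0$, the exchange $\pi'=\pi^{ef}$ is a placement. Note also that $c\epsilon\le d\le2\sqrt2$.

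Let $X_t$ be the data of subject $t$, and put $g_t=(I+E_\pi)^{-1/2}\Xi_0^{-1/2}X_t$. This vector is standard normal under $P_\pi$. Under $P_{\pi'}$ its covariance matrix is $I+D$, where

$$D=(I+E_\pi)^{-1/2}(E_{\pi'}-E_\pi)(I+E_\pi)^{-1/2}.$$

Put $H=H(x_0-x_1)$. Let $D_0$ be the symmetric matrix with blocks $H$ at $e$, blocks $-H$ at $f$, and zeros elsewhere. Then $\operatorname{tr}D_0=0$ and $\|D_0\|_F=2\rho d$.

The entries at $e$ and $f$ are within $\epsilon^2$ of $x_1$ and $x_0$, so
$$\|G_{\pi'}-G_\pi-D_0\|_F\le C\rho\epsilon^2\le C\epsilon\rho d.$$
For matrices $P,\bar P$ of norm at most $\epsilon$, we have $\|\bar P^h-P^h\|_F\le h\epsilon^{h-1}\|\bar P-P\|_F$. Applying this in each group gives $\|\Lambda_{\pi'}-\Lambda_\pi\|_F\le C\epsilon\rho d$. With $F=I-(I+D)^{-1}$, these bounds and (A8) yield

$$\|D-D_0\|_F+\|F-D_0\|_F\le C\epsilon\rho d. \tag{A10}$$

The log-likelihood ratio is

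$$\log\frac{L_{\pi'}}{L_\pi}=\frac12\sum_{t=1}^n(g_t'Fg_t-\operatorname{tr}F)+\frac n2\{\operatorname{tr}F-\log\det(I+D)\}.$$

Expanding in the eigenvalues of $D$, the second term equals
$$-\tfrac n4\|D\|_F^2\{1+O(\|D\|)\}=-2\ell d^2\{1+O(\epsilon)\}.$$
By (A1) with $y=5\ell$ and (A10), replacing $F$ by $D_0$ changes the first term by at most $C\epsilon d\ell$. This holds for all $(e,f)$ at once with probability at least $1-2/p$. With $T_e$ as in Lemma 2, we obtain

$$\log\frac{L_{\pi'}}{L_\pi}\ge2\ell d\Big\{\frac{T_e-T_f}{\sqrt{2\ell}}-d-C\epsilon\Big\}.$$

Apply Lemma 2 to $\mathcal C_1$ with $H$, and to $\mathcal C_0$ with $-H$. If $C_*\ge C+4$, then (A9) makes the right side nonnegative for all the pairs so obtained. □

*Proof of Theorem 4.* Draw $\pi$ uniformly from the placements. It suffices to bound probabilities under this prior.

We use the following counting principle. Suppose that, for each value of the data, every placement in a set $\mathcal B$ has at least $u$ successors of no smaller likelihood. Suppose also that every placement is a successor of at most $v$ members of $\mathcal B$. Then $u\sum_{\pi\in\mathcal B}L_\pi\le v\sum_\pi L_\pi$, and integration over the data gives

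$$P(\pi\in\mathcal B)\le v/u. \tag{A11}$$

(i) Put $C'=C_*+1$, assume $\Delta\le-C'\epsilon$, and let $b=\max(\beta-2C'\epsilon,0)$. We first show that there are $x_1\in\mathcal L_1$ and $x_0\in\mathcal L_0$ with $a_i:=a(x_i)\ge b$ and

$$\sqrt{a_1-b}+\sqrt{a_0-b}\ge|x_1-x_0|_V+C'\epsilon. \tag{A12}$$

If $b=0$, take the entries that attain $\Delta$. Otherwise take those that attain $\beta$. They satisfy $|x_1-x_0|_V\le\sqrt{a_1-\beta}+\sqrt{a_0-\beta}$. Since $a_i\le2$, replacing $\beta$ by $b$ increases each root by at least $C'\epsilon/\sqrt2$. This proves (A12).

The larger root in (A12) is at least $\epsilon$. Put $b_i=b+\epsilon^2$ for its index, and $b_i=b$ for the other. Then (A9) holds, with $\mathcal C_1$ the set of all pairs whose entries are within $\epsilon^2$ of $x_1$.

Let $\mathcal B$ be the set of placements for which the conclusion of Lemma 3 holds and $\mathrm{err}(\hat{\mathcal S})<p^b/32$. For such a placement, $\hat{\mathcal S}$ is correct on at least half of the edges and half of the non-edges supplied by the lemma. Take the exchanges between these correctly classified pairs as successors. There are at least $cp^{2b+\epsilon^2}$ of them.

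Under a successor, $\hat{\mathcal S}$ has at most $3p^b$ errors, and both exchanged pairs are among them. So a successor arises from at most $9p^{2b}$ members of $\mathcal B$. By (A11), $P(\pi\in\mathcal B)\le Cp^{-\epsilon^2}\to0$.

Hence $\mathrm{err}(\hat{\mathcal S})\ge p^b/32\ge p^{\beta-C\epsilon}$ with probability tending to 1. The loss is an integer, so it is then also at least 1.

(ii) Assume $N\ge1$, and fix an entry $x_1$ counted by $W(C\epsilon)$. Some $x_0\in\mathcal L_0$ satisfies
$$a(x_0)-|x_1-x_0|_V^2>\log_pN+C\epsilon.$$
Let $e$ be the position of the entry $x_1$. If $C$ is large, (A9) holds with $\mathcal C_1=\{e\}$, $\alpha_1=b_1=0$ and $b_0=\log_pN+\epsilon$.

Let $\mathcal B$ be the set of placements for which the conclusion of Lemma 3 holds, $e\in\hat{\mathcal S}$, and $|\hat{\mathcal S}|\le2N$. Each has at least $Np^\epsilon/16$ successors. A successor arises from at most $2N$ members of $\mathcal B$, because the former position of $x_1$ lies in $\hat{\mathcal S}$. By (A11) and Lemma 3,

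$$P\{e\in\hat{\mathcal S},\ |\hat{\mathcal S}|\le2N\}\le32p^{-\epsilon}+o(\epsilon)=o(\epsilon).$$

Sum over the entries counted by $W(C\epsilon)$ and use Markov's inequality. With probability tending to 1, either $\hat{\mathcal S}$ contains the positions of at most $\epsilon N$ of them, or $|\hat{\mathcal S}|>2N$. In both cases $\mathrm{err}(\hat{\mathcal S})\ge W(C\epsilon)-\epsilon N$. □

*Proof of Theorem 2(ii).* Take $R=I$ and the list with $N_U$ copies of $\theta1_U$. Every $P_\pi$ belongs to $\mathcal U_\theta$. Let $U,U'$ attain $\Gamma$, and take $A=\{k\}$ with $k\in U\triangle U'$. Then $a(\theta1_U)=a_U$ and $\Delta\le\Gamma$. The proof of Theorem 4(i) shows that the $k$-th graph is estimated incorrectly with probability tending to 1. □

*Proof of Corollary 1.* Suppose that $\Delta>0$. For any $y$, $x_1\in\mathcal L_1$ and $x_0\in\mathcal L_0$, the triangle inequality gives $|y-x_i|_V\ge\sqrt{a(x_i)}+\Delta/2$ for some $i$. Hence $\beta\le-\Delta^2/4$.

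Suppose instead that $\beta>0$. The argument for (A12) gives $\Delta\le-\beta/\sqrt2$. All three parts now follow from Theorems 3 and 4. □

*Proof of Proposition 1.* Let $0<\delta\le1$, and define $r>0$ by $nKr^2=(4+\delta)\ell$. Then $\mu^2:=nr^2\le5/c_0$. For a pair $e$ and signs $\sigma\in\{-1,1\}^K$, take independent groups with unit variances. The only nonzero correlation in group $k$ is $\sigma_kr$, at the pair $e$. Here $|x_e|^2=2+\delta/2$, so
$$\Delta\ge\sqrt{2+\delta/2}-\sqrt2\ge\delta/8.$$

The list reveals $u=\sigma/\sqrt K$. By (A2) and (A3), with probability tending to 1 all non-edges $f$ have $u'\hat x_f\le\sqrt2+o(1)$, while $u'\hat x_e\ge|x_e|-o(1)$. So the pair that maximizes $u'\hat x_f$ is the edge.

Now draw $e$ and $\sigma$ uniformly. Let $Q_+$, $Q_-$ and $Q_0$ be the laws of $n$ standardized bivariate normal observations with correlations $r$, $-r$ and $0$. Put $\bar Q=(Q_++Q_-)/2$. Considering the sign of the sample cross-product shows that

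$$\mathrm{TV}(Q_+,Q_-)\ge2E\,\Phi(r\chi_n)-1\ge c_1\mu,$$

where $\chi_n$ is a chi variable with $n$ degrees of freedom and $c_1\in(0,1]$ depends only on $c_0$. Also, $\mathrm{KL}(Q_\pm\|Q_0)=-\frac n2\log(1-r^2)$. By Pinsker's inequality,

$$\mathrm{KL}(\bar Q\|Q_0)=\frac12\sum_\pm\big\{\mathrm{KL}(Q_\pm\|Q_0)-\mathrm{KL}(Q_\pm\|\bar Q)\big\}\le\frac{\mu^2}2\{1-c_1^2+o(1)\}.$$

The mutual information between $e$ and the data is at most $K\,\mathrm{KL}(\bar Q\|Q_0)$. With $\delta=c_1^2$, this is at most $(2-\delta)\ell$ for large $p$. Fano's inequality over the $\binom p2$ pairs gives an error probability of at least $\delta/2-o(1)$. □
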